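\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\bm{w}}
\newcommand{\Th}{\bm{\Theta}}

\begin{document}

\title{Sharp Convergence Rates of Federated Learning\\ with Aggregation Weights Trained by Deep Unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep unfolding trains the aggregation weights of federated learning by minimizing a loss accumulated over $T$ rounds.
The known convergence bound for this method is $\cO(1/\sqrt T)$ plus the variance of the trained weights, which has not been shown to vanish.
This paper gives a bound for smooth nonconvex objectives that has no variance term and needs no bounded gradient assumption, together with matching lower bounds.
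The rate is determined by how the training loss weights the rounds.
For the plain sum of the losses, optimal weights always converge, but the worst-case rate is exactly of order $1/\log T$.
For a loss discounted with horizon $H$, it is of order $1/(\min\{\sqrt T,T/H\}+\log T)$.
Hence, the rate $1/\sqrt T$ is guaranteed if and only if $H=\cO(\sqrt T)$, and it then holds even when the variance stays constant.
The upper bounds extend to the output of any training method after a comparison of $T+1$ candidates.
We also show that all stationary points of the training loss give convergence if $H=o(\sqrt T)$, whereas strict local minimizers can fail once $H$ exceeds a constant multiple of $\sqrt T$.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, deep unfolding, nonconvex optimization, convergence rate, lower bound
\end{IEEEkeywords}

\section{Introduction}
In federated learning \cite{McMahan}, clients improve a shared model on their own data, and a server combines the results by a weighted average.
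When the clients differ in their data or computing power, the weights have a large effect on the outcome.
Nakai-Kasai and Wadayama \cite{DUW} proposed to learn them by deep unfolding \cite{Gregor}.
The $T$ rounds are regarded as layers of a network, and the weights $\Th^{(0)},\ldots,\Th^{(T-1)}$ are trained in advance to reduce the sum of the clients' losses over all rounds.

Let $f_{\bar{\Th}}$ be the average of the local objectives under the mean weights $\bar{\Th}=\sum_t\Th^{(t)}/T$.
For a learning rate of order $1/\sqrt T$, Theorem~1 of \cite{DUW} gives
\begin{equation}
\min_t\E\|\nabla f_{\bar{\Th}}(\w^{(t)})\|^2=\cO(1/\sqrt T)+\cO(V),
\qquad V=\frac1T\sum_{t=0}^{T-1}\|\Th^{(t)}-\bar{\Th}\|^2 .
\label{eq:old}
\end{equation}
This yields the usual rate if $V=\cO(1/\sqrt T)$, a condition checked in \cite{DUW} on one numerical example with identically distributed data.
It yields no convergence unless $V\to0$, that is, unless the trained weights are nearly constant in most rounds.
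Since the proof makes no use of the training, it leaves open whether training leads to convergence, and at what rate.

In this paper, we answer both questions for the objective that appears in the training loss.
Theorem~\ref{th:upper} bounds the error by $\cO(1/\Lambda)$, where $\Lambda$ is an explicit function of the step sizes and of the coefficients given to the rounds in that loss.
It places no restriction on the variation of the weights.
Theorem~\ref{th:lower} gives a matching lower bound for a class of losses that includes plain, discounted, and last-round losses.
It also shows that optimal weights can have $V\ge4/9$ and that the left-hand side of \eqref{eq:old} can stay constant.
Thus, the variance term cannot simply be deleted from \eqref{eq:old}.
It can be deleted when a discounted loss is minimized with the mean weights held fixed (Corollary~\ref{cor:mean}).
Finally, Theorem~\ref{th:stat} treats stationary points of the training loss, which are what backpropagation looks for.
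Table~\ref{tab:rates} collects the rates.

\begin{table}[h]
\caption{Worst-case order of $\min_t\E\|\nabla f(\w^{(t)})\|^2$ when the normalized step size $\lambda$ is of order $1/\sqrt T$.}
\label{tab:rates}
\centering
\begin{tabular}{l|ll}
\hline
Training loss & Minimizers & Stationary points\\ \hline\hline
Last round only & $\asymp1$ & $\asymp1$\\
Plain sum, as in \cite{DUW} & $\asymp1/\log T$ & $\asymp1$\\
Discounted, $H\ge4/\lambda$ & $\asymp1/(T/H+\log T)$ & $\asymp1$\\
Discounted, $H=\cO(\sqrt T)$ & $\asymp1/\sqrt T$ & $\cO(H/\sqrt T)$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
For fixed weights, Wang et al.\ \cite{FedNova} obtained the nonconvex rate $\cO(1/\sqrt T)$ for a general family of local solvers, and \eqref{eq:old} builds on their analysis.
Wang and Ji \cite{WangJi} allow arbitrary time-varying weights.
Their bound contains the bias of the weights averaged over windows of $P$ rounds and further terms that grow with $P$.
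Periodic and nonstationary participation are also studied in \cite{Crawshaw,Xiang}.
These results need balance or availability conditions on the weights, which training does not provide.
Other methods learn the weights round by round \cite{FedLAW,Parsa,Hyper}.
Among them, Parsa et al.\ \cite{Parsa} prove convergence to a neighborhood of the optimum in the presence of malicious clients.

For learned optimizers, convergence is usually enforced by design.
Hadou et al.\ \cite{SURF} impose a descent constraint on each layer of an unfolded federated algorithm.
Martin and Furieri \cite{Martin} learn square-summable perturbations of gradient descent.
Safeguards replace a poor update by a classical one, either for one step \cite{Heaton} or for the rest of the run \cite{Sambharya}.
The closest guarantee derived from training itself is that of Fahy et al.\ \cite{Fahy}, who train one step at a time and compare it with a gradient step.
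That comparison is unavailable when all rounds are trained jointly, because an optimal trajectory may go uphill to reach a lower loss later.

Joint training is an optimal control problem.
Convergence of optimal trajectories is commonly derived from dissipativity \cite{Gruene}, including local versions for discounted costs \cite{Kruegel}.
Control formulations of global optimization are analyzed in \cite{Huang}, and stationary points of receding-horizon problems in \cite{Westenbroek}.
We assume neither dissipativity nor controllability, and we are not aware of earlier rates of the form in Table~\ref{tab:rates}.

Our upper bound combines three known tools.
These are comparison with a continuation under a base policy, as in rollout \cite{Bertsekas}, the Moreau envelope as a potential for stochastic methods \cite{Davis}, and telescoping of suffix averages \cite{Shamir}.
The estimate of the client drift is standard \cite{FedNova}.
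All the steps we need are proved in the Appendix.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\bm x\|_{\rm rms}=(\E\|\bm x\|^2)^{1/2}$, and $\cS$ for the probability simplex in $\mathbb R^K$.
The relation $a\asymp b$ means $a=\cO(b)$ and $b=\cO(a)$.

\subsection{Federated Learning}
There are $K\ge2$ clients with local objectives $f_k:\mathbb R^d\to\mathbb R$.
For $\bm\pi\in\cS$, let $f_{\bm\pi}=\sum_k\pi_kf_k$.
The target objective is $f=f_{\bm\theta}$ for a prescribed $\bm\theta\in\cS$.
The initial model $\w^{(0)}$ has a finite second moment and satisfies $\E f(\w^{(0)})-\inf f\le\Delta<\infty$.
The error in round $t$ is
\[
\cG_t=\E\|\nabla f(\w^{(t)})\|^2 .
\]

\subsection{General Formulation}
We use the normalized updates of \cite{FedNova,DUW}.
In round $t$, client $k$ computes stochastic gradients $\bm g_{k,t}^j$ at local points $\w_{k,t}^j$ for $0\le j<\tau_k^{(t)}$, and
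\begin{equation}
\w_{k,t}^j=\w^{(t)}-\eta\sum_{i<j}a_{k,t}^{j,i}\bm g_{k,t}^i,\qquad
\bm d_k^{(t)}=\sum_j\alpha_{k,j}^{(t)}\bm g_{k,t}^j,\qquad
\w^{(t+1)}=\w^{(t)}-\gamma_t\sum_{k=1}^K\Theta_k^{(t)}\bm d_k^{(t)} .
\label{eq:update}
\end{equation}
Here, $\eta$ is the learning rate, $\gamma_t=\eta\tau_{\rm eff}^{(t)}>0$ is the effective step size, and $\bm\alpha_k^{(t)}$ is a deterministic probability vector.
The coefficients $a_{k,t}^{j,i}\ge0$ are deterministic, with $\sum_ia_{k,t}^{j,i}\le B_1$ and $\sum_i(a_{k,t}^{j,i})^2\le B_2$.
This covers local stochastic gradient descent (SGD), proximal steps, and local momentum.

The weights $\Th=(\Th^{(0)},\ldots,\Th^{(T-1)})\in\cS^T$ are fixed before the run.
All minibatches of the run are independent of one another, of $\w^{(0)}$, and of the preprocessing that produced $\Th$.

\section{Trained Aggregation Weights}
This section defines the training loss, isolates the property of trained weights that we use, and states the convergence rate.

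\subsection{Training Loss}
A \emph{profile} is a sequence $c_1,\ldots,c_T\ge0$ with $c_T>0$.
The expected training loss is
\begin{equation}
J(\Th)=\sum_{t=1}^Tc_t\,\E f(\w^{(t)}).
\end{equation}
The \emph{discounted profile} with horizon $H\in(1,\infty]$ is $c_t=\rho^t$, where $\rho=1-1/H$.
The case $H=\infty$, $\theta_k=1/K$ is the loss of \cite{DUW} up to a factor $K$, with the clients' losses evaluated at the aggregated model.
Evaluation at the local models is discussed after Corollary~\ref{cor:rate}.
We write
\[
C_t=\sum_{s=t}^Tc_s,\qquad h_t=c_t/C_t\quad(1\le t\le T),\qquad h_0=1 .
\]

\subsection{Tail Condition}
Fix reference weights $\bm\pi\in\cS$, for example $\bm\pi=\bm\theta$.
The \emph{truncation} $\Th^{[t]}$ agrees with $\Th$ in rounds $0,\ldots,t-1$ and equals $\bm\pi$ afterwards.
We say that $\Th$ satisfies the \emph{tail condition} at $t\in\{0,\ldots,T-1\}$ with slack $\varepsilon\ge0$ if
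\begin{equation}
J(\Th)\le J(\Th^{[t]})+\varepsilon C_{t+1}.
\label{eq:tail}
\end{equation}
A minimizer of $J$ over $\cS^T$ satisfies \eqref{eq:tail} with $\varepsilon=0$ for every $t$ and $\bm\pi$.
Much less than global minimization is sufficient.

\begin{proposition}
\label{prop:tail}
Let $\mathcal W\subseteq\cS^T$ contain all truncations of its elements.
For $\Th\in\mathcal W$, let $\hat e_s(\Th)$ be within $\varepsilon/2$ of $\E f(\w^{(s)})$ and depend on $\Th$ only through rounds $0,\ldots,s-1$.
Then every minimizer of $\sum_sc_s\hat e_s$ over $\mathcal W$ satisfies \eqref{eq:tail} for all $t$.
\end{proposition}

Indeed, the terms with $s\le t$ coincide for $\Th$ and $\Th^{[t]}$, and the remaining errors add up to at most $\varepsilon C_{t+1}$.

In particular, let $\Th$ be the output of any training method.
The set $\{\Th^{[0]},\ldots,\Th^{[T]}\}$ contains $\Th$ and is closed under truncation.
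Its element with the least $J$ satisfies \eqref{eq:tail} with $\varepsilon=0$ and has loss at most $J(\Th)$.
Finding this element takes $T+1$ evaluations of $J$ and no backpropagation.

\subsection{Convergence Analysis}
We list the four assumptions of \cite{DUW}.
The third is not needed for Theorem~\ref{th:upper}.

\begin{ass}\label{as:L}
Every $\nabla f_k$ is $L$-Lipschitz.
\end{ass}
\begin{ass}\label{as:sigma}
At any point $\w$, a stochastic gradient $\bm g$ of client $k$ satisfies $\E\bm g=\nabla f_k(\w)$ and $\E\|\bm g-\nabla f_k(\w)\|^2\le\sigma^2$.
\end{ass}
\begin{ass}\label{as:G}
At any point, every stochastic gradient satisfies $\E\|\bm g\|^2\le G^2$.
\end{ass}
\begin{ass}\label{as:dis}
There are $\beta\ge1$ and $\kappa\ge0$ such that $\sum_k\pi_k\|\nabla f_k(\w)\|^2\le\beta^2\|\nabla f_{\bm\pi}(\w)\|^2+\kappa^2$ for all $\w$ and $\bm\pi\in\cS$.
\end{ass}

Let $\lambda_t=\gamma_tL\in(0,1)$ and $P_{t,s}=\prod_{i=t}^{s-1}(1-\lambda_i)$.
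Define $q_0=1$ and
\begin{equation}
q_t=\frac1{C_t}\sum_{s=t}^Tc_sP_{t,s}\quad(1\le t\le T),\qquad
\omega_t=h_t\bigl(1-(1-\lambda_t)q_{t+1}\bigr),\qquad
\Lambda=\sum_{t=0}^{T-1}\lambda_tq_{t+1}.
\end{equation}
Separating the term $s=t$ gives $q_t=h_t+(1-h_t)(1-\lambda_t)q_{t+1}$, which also holds for $t=0$.
Since $q_0=q_T=1$, it follows that
\begin{equation}
\omega_t=q_t-(1-\lambda_t)q_{t+1}\ge0,\qquad \sum_{t=0}^{T-1}\omega_t=\Lambda .
\label{eq:omega}
\end{equation}
The error of one round under the reference weights is measured by
\begin{equation}
\nu_t(\bm\pi)=2b(\bm\pi)^2+5\lambda_t\sigma^2\sum_k\pi_k^2\|\bm\alpha_k^{(t)}\|^2+11\eta^2L^2(B_2\sigma^2+B_1^2\kappa^2),
\end{equation}
where $b(\bm\pi)=\sup_{\w}\|\nabla f_{\bm\pi}(\w)-\nabla f(\w)\|$.
Note that $b(\bm\theta)=0$.

\begin{theorem}
\label{th:upper}
Let Assumptions \ref{as:L}, \ref{as:sigma}, and \ref{as:dis} hold, with $\lambda_t\le1/36$ for all $t$ and $\eta LB_1\beta\le1/16$.
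For any profile and $1\le N\le T$, if $\Th$ satisfies \eqref{eq:tail} for all $t<N$, then
\begin{equation}
\sum_{t<N}\omega_t\cG_t\le8L\Bigl(\Delta+\sum_{t<T}\gamma_t\nu_t(\bm\pi)+\varepsilon\sum_{t<N}h_t\Bigr).
\label{eq:main}
\end{equation}
In particular, every minimizer of $J$ satisfies
\begin{equation}
\min_{t<T}\cG_t\le\frac{8L}{\Lambda}\Bigl(\Delta+\inf_{\bm\pi\in\cS}\sum_{t<T}\gamma_t\nu_t(\bm\pi)\Bigr).
\label{eq:min}
\end{equation}
\end{theorem}

The proofs of all theorems and corollaries are in the Appendix.
The trained weights do not appear on the right-hand sides.
The bound \eqref{eq:min} also holds for the expected error of the model from a round drawn with the probabilities $\omega_t/\Lambda$.

By the \emph{standard regime}, we mean that $\gamma_t=\gamma$ is constant, $\eta\asymp\gamma\asymp1/\sqrt T$, the constants $B_1,B_2$ and those of the problem are fixed, and $T\to\infty$.
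This is the scaling of \cite{DUW}.
Then $\lambda=\gamma L\asymp1/\sqrt T$ and $\sum_t\gamma\nu_t(\bm\theta)=\cO(1)$.

\begin{corollary}
\label{cor:rate}
For a constant step size and a discounted profile,
\begin{equation}
\omega_t\ge\tfrac1{16}\min\{\lambda,1/H\},\qquad
\Lambda\asymp T\min\{\lambda,1/H\}+\log(1+\lambda T),
\label{eq:Lambda}
\end{equation}
with absolute constants.
Hence, under Assumptions \ref{as:L}, \ref{as:sigma}, and \ref{as:dis} in the standard regime, weights that satisfy \eqref{eq:tail} for all $t$ with $\bm\pi=\bm\theta$ and $\varepsilon=0$ have
\begin{equation}
\min_{t<T}\cG_t=\cO\!\left(\frac1{\min\{\sqrt T,T/H\}+\log T}\right).
\label{eq:rate}
\end{equation}
If $H=\cO(\sqrt T)$, then also $\frac1T\sum_{t<T}\cG_t=\cO(1/\sqrt T)$.
\end{corollary}

The proof also gives $\sum_{t<T}h_t\le1+T/H+\log T$.
Therefore, a slack $\varepsilon=\cO(1/\sqrt T)$ preserves \eqref{eq:rate} whenever $H$ is at least of order $\sqrt T$.
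This allows for estimated losses.
Under Assumption~\ref{as:G}, it also allows each client to evaluate its loss at its local model $\w^{(t)}-\gamma\bm d_k^{(t)}$.
That expected loss differs from $\E f_k(\w^{(t+1)})$ by at most $2\gamma G^2$, so Proposition~\ref{prop:tail} applies with $\varepsilon=4\gamma G^2$.

We can also obtain the conclusion of \eqref{eq:old}, for the same objective $f_{\bar{\Th}}$, without its variance term.

\begin{corollary}
\label{cor:mean}
Let Assumptions \ref{as:L}--\ref{as:dis} hold in the standard regime, with $H=\cO(\sqrt T)$ and $\theta_{\min}=\min_k\theta_k>0$.
Every minimizer of the discounted loss over $\{\Th\in\cS^T:\bar{\Th}=\bm\theta\}$ satisfies
\[
\min_{t<T}\E\|\nabla f_{\bar{\Th}}(\w^{(t)})\|^2=\cO\bigl(1/(\theta_{\min}\sqrt T)\bigr).
\]
\end{corollary}

\subsection{Example: FedAvg}
Suppose that every client takes $\tau$ SGD steps and $\theta_k=1/K$.
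We take $\eta=\sqrt{K/(\tau T)}$ as in \cite{DUW}, so that $\gamma=\eta\tau$, $B_1=B_2=\tau$, and $\|\bm\alpha_k^{(t)}\|^2=1/\tau$.
If $T\ge(36\beta L)^2K\tau$ and $H\le1/\lambda$, then \eqref{eq:main} and \eqref{eq:Lambda} give, for every minimizer of $J$,
\begin{equation}
\frac1T\sum_{t<T}\cG_t\le128\left(\frac{\Delta+5L\sigma^2}{\sqrt{K\tau T}}+\frac{11KL^2(\sigma^2+\tau\kappa^2)}{T}\right).
\end{equation}
The linear speedup in $K$ therefore holds however concentrated the trained weights are.
In the proof of \eqref{eq:old}, the noise term grows with $\sum_k(\Theta_k^{(t)})^2$, and $V$ is multiplied by $2^K(\sigma^2+G^2)$.

\subsection{Example: FedNova}
Suppose that the clients have the same objective but take different numbers $\tau_k$ of SGD steps.
Then $b(\bm\pi)=0$ for all $\bm\pi$.
Uniform weights give the noise factor $K^{-2}\sum_k\tau_k^{-1}$ in $\nu_t$, whereas $\pi_k\propto\tau_k$ gives $1/\sum_k\tau_k$.
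The latter is never larger and can be smaller by an arbitrary factor.
By \eqref{eq:min}, a minimizer of $J$ obeys the better bound automatically.

\section{Worst-Case Results}
\subsection{Setup}
Given $L,\Delta>0$, a \emph{simple instance} has $K=10$ clients, $\theta_k=1/10$, $\w^{(0)}=\bm0$, and local objectives $f_k:\mathbb R^3\to[0,\Delta]$ with $L$-Lipschitz gradients.
Each client takes one exact gradient step per round with $\gamma=\eta$.
Since $\|\nabla f_k\|^2\le2Lf_k$, Assumptions \ref{as:L}--\ref{as:dis} hold with $\sigma=0$, $\beta=1$, and $G^2=\kappa^2=2L\Delta$.
An instance may depend on $T$, the step size, and the profile, but these constants do not.

\subsection{Results for Minimizers}
\begin{theorem}
\label{th:lower}
Let $0<\lambda<1$, and let the profile satisfy $h_1\le\cdots\le h_T$.
There is a simple instance on which $J$ has a unique minimizer over $\cS^T$, and this minimizer satisfies
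\begin{equation}
\|\nabla f(\w^{(t)})\|^2\ge\frac{L\Delta}{14000(\Lambda+2)},\qquad
\|\nabla f_{\bar{\Th}}(\w^{(t)})\|^2\ge\frac{L\Delta}{140}
\qquad(t=0,\ldots,T).
\end{equation}
If $\lambda T\ge68$, it also satisfies $V\ge4/9$.
\end{theorem}

The condition on $h_t$ holds for all discounted profiles, so \eqref{eq:rate} is sharp for every $H$.
For the plain sum, no constant step size with $\lambda<1$ guarantees an error of smaller order than $1/\log T$.
The condition also holds for the last-round profile $c_1=\cdots=c_{T-1}=0$, for which $\Lambda\le1$.

For $H\le1/\lambda$ in the standard regime, the same instance separates Theorem~\ref{th:upper} from \eqref{eq:old}.
The variance is constant, so \eqref{eq:old} gives no convergence, while Theorem~\ref{th:upper} gives the exact order $1/\sqrt T$ for $f$.
The variation of the weights is useful on this instance: the trained weights lower $f$ by a constant fraction of $\Delta$, whereas the fixed weights $\bm\theta$ lower it by only $\cO(\Delta/\sqrt T)$.

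\subsection{Results for Stationary Points}
Let the step size be constant.
Let $\Th_{t,u}$ be obtained from $\Th$ by replacing $\Th^{(t)}$ with $(1-u)\Th^{(t)}+u\bm\theta$.
We call $\Th$ \emph{$\varepsilon$-stationary} if
\begin{equation}
\limsup_{u\downarrow0}\frac{J(\Th_{t,u})-J(\Th)}{u}\ge-\varepsilon\gamma C_{t+1}\qquad(t=0,\ldots,T-1).
\label{eq:stat}
\end{equation}
Local minimizers and first-order stationary points of $J$ on $\cS^T$ are $0$-stationary.

\begin{theorem}
\label{th:stat}
Consider the discounted profile with horizon $H$.

(a) Let Assumptions \ref{as:L}--\ref{as:G} hold, and let the stochastic gradient for each fixed minibatch be $L$-Lipschitz.
If $H\le1/(4\lambda)$ and $\eta LB_1\le1/2$, then every $\varepsilon$-stationary $\Th$ satisfies
\begin{equation}
\frac1T\sum_{t<T}\cG_t\le\frac{\Delta}{\gamma T}+(11\lambda H+\eta LB_1)G^2+\varepsilon .
\end{equation}

(b) If $0<\lambda<1$ and $4/\lambda\le H\le\infty$, there is a simple instance on which a strict local minimizer of $J$ satisfies $\|\nabla f(\w^{(t)})\|^2\ge10^{-7}L\Delta$ for all $t=0,\ldots,T$.
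\end{theorem}

Thus, with any fixed discount factor $\rho<1$, every stationary point gives the rate $\cO(1/\sqrt T)$ in the standard regime.
With the plain sum, local training alone guarantees no convergence, and choosing the best truncation restores the rate $\cO(1/\log T)$.

\section{Conclusion}
This paper determined the worst-case convergence rate of federated learning with weights trained by deep unfolding.
No condition on the variance of the weights is needed.
The plain sum of the losses gives the sharp rate $1/\log T$, and discounting with horizon $\cO(\sqrt T)$ gives $1/\sqrt T$.

Our bounds require the tail condition or stationarity, whereas \eqref{eq:old} applies to arbitrary weights.
Like \eqref{eq:old}, they concern gradient norms and say nothing about test accuracy.
Two questions remain open: whether \eqref{eq:min} is sharp when $h_t$ is not monotone, and whether the dependence on $H$ in Theorem~\ref{th:stat}(a) is optimal.

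\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{th:upper}}
We may assume $b(\bm\pi)<\infty$.
By Assumptions \ref{as:L} and \ref{as:sigma}, all iterates have finite second moments.
Define the Moreau envelope
\[
M(\w)=\min_{\bm v}\Bigl\{f(\bm v)+\frac{3L}2\|\bm v-\w\|^2\Bigr\}.
\]
Inserting the bounds $f(\w)+\langle\nabla f(\w),\bm v-\w\rangle\pm\frac L2\|\bm v-\w\|^2$ for $f(\bm v)$ and minimizing gives
\begin{equation}
\frac{\|\nabla f(\w)\|^2}{8L}\le f(\w)-M(\w)\le\frac{\|\nabla f(\w)\|^2}{4L}.
\label{eq:gap}
\end{equation}

\begin{lemma}
\label{lem:round}
Let $\w^+$ result from running round $t$ from a point $\w$ with weights $\bm\pi$.
For both $\Psi=f$ and $\Psi=M$,
\[
\E\Psi(\w^+)\le\Psi(\w)-\frac{\gamma_t}4\|\nabla f(\w)\|^2+\gamma_t\nu_t(\bm\pi).
\]
\end{lemma}

\begin{IEEEproof}
We omit the index $t$ and write $\bm g=\nabla f(\w)$ and $b=b(\bm\pi)$.
Decompose $\bm d=\sum_k\pi_k\bm d_k=\bm g+\bm\zeta+\bm\xi$, where
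\[
\bm\xi=\sum_{k,j}\pi_k\alpha_{k,j}\bigl(\bm g_k^j-\nabla f_k(\w_k^j)\bigr),\qquad
\bm\zeta=\nabla f_{\bm\pi}(\w)-\bm g+\sum_{k,j}\pi_k\alpha_{k,j}\bigl(\nabla f_k(\w_k^j)-\nabla f_k(\w)\bigr).
\]
The gradient errors are orthogonal martingale differences, so $\E\bm\xi=\bm0$ and $\E\|\bm\xi\|^2\le\sigma^2\sum_k\pi_k^2\|\bm\alpha_k\|^2$.
For the same reason, $D_k=\max_j\|\w_k^j-\w\|_{\rm rms}$ satisfies
\[
D_k\le\eta\sqrt{B_2}\,\sigma+\eta B_1\|\nabla f_k(\w)\|+\eta LB_1D_k .
\]
Since $\eta LB_1\le1/2$, we get $D_k^2\le8\eta^2(B_2\sigma^2+B_1^2\|\nabla f_k(\w)\|^2)$.
Assumption~\ref{as:dis} gives $\sum_k\pi_k\|\nabla f_k(\w)\|^2\le2\beta^2(\|\bm g\|^2+b^2)+\kappa^2$.
By Jensen's inequality and $32(\eta LB_1\beta)^2\le1/8$,
\begin{equation}
\E\|\bm\zeta\|^2\le2b^2+2L^2\sum_k\pi_kD_k^2
\le\frac18\|\bm g\|^2+\frac{17}8b^2+16\eta^2L^2(B_2\sigma^2+B_1^2\kappa^2).
\label{eq:zeta}
\end{equation}

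For $\Psi=f$, put $\bm p=\bm g$.
For $\Psi=M$, put $\bm p=3L(\w-\hat{\bm v})=\nabla f(\hat{\bm v})$, where $\hat{\bm v}$ attains $M(\w)$.
In both cases,
\[
\Psi(\w-\gamma\bm d)\le\Psi(\w)-\gamma\langle\bm p,\bm d\rangle+\tfrac32\gamma\lambda\|\bm d\|^2,\qquad
\|\bm p-\bm g\|\le\|\bm p\|/3 .
\]
For $M$, the first inequality follows by using $\hat{\bm v}$ as a candidate at $\w-\gamma\bm d$, and the second from Assumption~\ref{as:L}.
Squaring the second gives $\langle\bm p,\bm g\rangle\ge\frac49\|\bm p\|^2+\frac12\|\bm g\|^2$.
Moreover, $\langle\bm p,\bm\zeta\rangle\ge-\frac49\|\bm p\|^2-\frac9{16}\|\bm\zeta\|^2$ and $\|\bm d\|^2\le3(\|\bm g\|^2+\|\bm\zeta\|^2+\|\bm\xi\|^2)$.
As $\frac92\lambda\le\frac18$, we obtain
\[
\frac{\E\Psi(\w^+)-\Psi(\w)}{\gamma}\le-\frac38\|\bm g\|^2+\frac{11}{16}\E\|\bm\zeta\|^2+\frac92\lambda\E\|\bm\xi\|^2 .
\]
Substituting \eqref{eq:zeta} and the bound on $\E\|\bm\xi\|^2$ proves the lemma.
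\end{IEEEproof}

Let $E_s=\sum_{i=s}^{T-1}\gamma_i\nu_i(\bm\pi)-\inf f$, and let $F_s=\E f(\w^{(s)})+E_s\ge0$ along the run with weights $\Th$.
Fix $t<N$.
Let $F'_s$ and $M'_s$ denote $\E f(\w^{(s)})+E_s$ and $\E M(\w^{(s)})+E_s$ along the run with weights $\Th^{[t]}$.
The two runs agree up to $\w^{(t)}$.
For $s\ge t$, Lemma~\ref{lem:round} and the upper bound in \eqref{eq:gap} give
\[
M'_{s+1}\le M'_s,\qquad F'_{s+1}\le(1-\lambda_s)F'_s+\lambda_sM'_s .
\]
By induction, $F'_s-M'_t\le P_{t,s}(F_t-M'_t)$.
The lower bound in \eqref{eq:gap} gives $F_t-M'_t\ge\cG_t/(8L)$, and hence
\begin{equation}
F'_s\le F_t-(1-P_{t,s})\frac{\cG_t}{8L}\qquad(s\ge t).
\label{eq:cont}
\end{equation}

Define the suffix averages $A_t=\sum_{s>t}c_sF_s/C_{t+1}$ for $0\le t<T$, and set $A_{-1}=F_0$.
The tail condition says that $A_t\le\sum_{s>t}c_sF'_s/C_{t+1}+\varepsilon$.
Since $\sum_{s>t}c_sP_{t,s}/C_{t+1}=(1-\lambda_t)q_{t+1}$, inequality \eqref{eq:cont} yields
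\[
\bigl(1-(1-\lambda_t)q_{t+1}\bigr)\frac{\cG_t}{8L}\le F_t-A_t+\varepsilon .
\]
We multiply by $h_t$ and use $A_{t-1}=h_tF_t+(1-h_t)A_t$ to obtain
\[
\frac{\omega_t\cG_t}{8L}\le A_{t-1}-A_t+\varepsilon h_t .
\]
Summing over $t<N$ proves \eqref{eq:main}, because $A_{N-1}\ge0$ and $A_{-1}\le\Delta+\sum_t\gamma_t\nu_t(\bm\pi)$.
Then \eqref{eq:min} follows from \eqref{eq:omega}.

\subsection*{B. Proofs of Corollaries~\ref{cor:rate} and \ref{cor:mean}}
Let $S_j=\sum_{i=0}^{j-1}\rho^i$.
The inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ gives
\begin{equation}
\max\{1/j,1/H\}\le1/S_j\le1/j+1/H .
\label{eq:S}
\end{equation}
Fix $t<T$ and put $j=T-t$.
For $t\ge1$, we have $h_t=1/S_{j+1}$, which gives the stated bound on $\sum_th_t$.
For all $t\ge0$, we have $h_t\ge1/(2S_j)$.
Next, $1-(1-\lambda)q_{t+1}=\E[1-(1-\lambda)^I]$, where $I$ takes each value $i\in\{1,\ldots,j\}$ with probability $\rho^{i-1}/S_j\le1/S_j$.
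Thus, $I\ge S_j/2$ with probability at least $1/2$, and
\[
\omega_t\ge\frac1{2S_j}\cdot\frac12\cdot\frac{\lambda S_j/2}{1+\lambda S_j/2}\ge\frac1{16}\min\{\lambda,1/S_j\}.
\]
Conversely, $\lambda q_{t+1}=\lambda S_j^{-1}\sum_{i<j}\rho^i(1-\lambda)^i\le\min\{\lambda,1/S_j\}$.
By \eqref{eq:omega}, $\Lambda\asymp\sum_{j=1}^T\min\{\lambda,1/S_j\}$.
Together with \eqref{eq:S} and $\sum_{j=1}^T\min\{\lambda,1/j\}\asymp\log(1+\lambda T)$, this proves \eqref{eq:Lambda}.
The rest of Corollary~\ref{cor:rate} follows from \eqref{eq:main}.

For Corollary~\ref{cor:mean}, take $\bm\pi=\bm\theta$, $n=\lceil T/2\rceil$, and $t\le\theta_{\min}T/2\le T/4$.
Let $\Th'$ be $\Th^{[t]}$ with the weights in each of the last $n$ rounds replaced by
\[
\bm\theta+\frac1n\sum_{s<t}(\bm\theta-\Th^{(s)}).
\]
The entries of this vector sum to one and are at least $\theta_{\min}-t/n\ge0$.
The mean of $\Th'$ is $\bm\theta$, so $J(\Th)\le J(\Th')$.
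With common minibatches, the runs with $\Th'$ and $\Th^{[t]}$ agree up to $\w^{(T-n)}$.
By Assumption~\ref{as:G}, their expected distance is always at most $2\gamma TG$, and $f$ is $G$-Lipschitz.
Therefore,
\[
J(\Th)-J(\Th^{[t]})\le2\gamma TG^2C_{T-n+1}\le2\gamma TG^2\rho^{T/4-1}C_{t+1}.
\]
This is \eqref{eq:tail} with $\varepsilon=2\gamma TG^2\rho^{T/4-1}$, and $T\varepsilon\to0$ because $H=\cO(\sqrt T)$.
We apply \eqref{eq:main} with $N=\lfloor\theta_{\min}T/2\rfloor+1$.
Its right-hand side is $\cO(1)$, while $\sum_{t<N}\omega_t$ is at least of order $\theta_{\min}\sqrt T$ by \eqref{eq:Lambda}.
Since $f_{\bar{\Th}}=f$, the claim follows.

\subsection*{C. Common Construction for the Lower Bounds}
We construct functions $f_k$ of $\w=(x_1,x_2,y)$ with $1$-Lipschitz gradients and $\sup f_k-\inf f_k\le140$, and we use the step size $\lambda$.
With $A=\Delta/140$, the functions $A(f_k(\sqrt{L/A}\,\w)-\inf f_k)$ then form a simple instance with step size $\lambda/L$.
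This rescaling preserves the local and global minimizers of $J$ and multiplies squared gradient norms by $L\Delta/140$.

Let $n=\lceil16/\lambda\rceil$ and $R=\lambda n\in[16,17]$.
Let $z$ be the $4R$-periodic function that is a symmetric tent of height $8$ on $[-\lambda/2,R-\lambda/2]$ and zero on the rest of the period.
It is $1$-Lipschitz and has mean one.
For $i=0,1,2,3$, put
\[
z_i(x)=z(x-iR),\qquad Z_i(x)=\int_0^x(z_i(v)-1)\,dv .
\]
Each $Z_i$ is $4R$-periodic with $Z_i'\ge-1$, so its range has length at most $4R\le68$.
At any point, at most one $z_i$ is positive.
At $x=\lambda t$ with $t$ an integer, $z_{i(t)}$ is positive for $i(t)=\lfloor t/n\rfloor\bmod4$, and the other three vanish in a neighborhood.
Define
\[
U_1=Z_0(x_1)+Z_1(x_2),\qquad U_2=Z_2(x_1)+Z_3(x_2).
\]
For $j,k\in\{1,2\}$, at every point,
\begin{equation}
-\partial_{x_j}U_k\le1,\qquad \partial_{x_j}(U_1+U_2)\le6 .
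\label{eq:speed}
\end{equation}

Let $\Th^*$ put all the weight of round $t$ on client $2$ if $i(t)\in\{0,1\}$, and on client $1$ otherwise.
At $x_1=x_2=\lambda t$, the selected client $k$ has $-\partial_{x_1}U_k=-\partial_{x_2}U_k=1$.
For the other client in $\{1,2\}$, one of these two quantities equals $1$ and the other is strictly smaller.

Finally, let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(y)=\max\{0,\min\{y,2-y\}\}$ for $y\ge0$.
It takes values in $[0,1]$, equals $y^2/2$ for $|y|\le1$, equals $1$ for $|y|\ge2$, and has a $1$-Lipschitz derivative.

\subsection*{D. Proof of Theorem~\ref{th:lower}}
The instance rewards progress in $x_1$ and $x_2$.
The gradient in $y$ can be reduced only by delaying this progress, and the reward is chosen so that no delay pays off.

The map $(h,q)\mapsto h+(1-h)(1-\lambda)q$ is nondecreasing in both arguments on $[0,1]^2$.
Backward induction from $q_T=1$ therefore gives $0<q_1\le\cdots\le q_T$.
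By \eqref{eq:omega}, $q_{t+1}-q_t\le\lambda$.
Let $\phi$ be the piecewise linear function through the points
\[
(-1,0),\qquad(\lambda(t-1),q_t)\quad(t=1,\ldots,T),\qquad(\lambda T,1),\qquad(\lambda T+1,0),
\]
extended by zero, and let $\Phi(x)=\int_{-\infty}^x\phi$.
Then $\phi$ is $1$-Lipschitz with values in $[0,1]$, and $0\le\Phi\le\Lambda+2$.
Moreover, $\Phi$ is nondecreasing on $\mathbb R$ and convex on $[0,\lambda T]$, with $\Phi(\lambda t)-\Phi(\lambda(t-1))\ge\lambda q_t$.

\begin{lemma}
\label{lem:delay}
For $\bm u=(u_0,\ldots,u_{T-1})\in[0,1]^T$ and $\ell_t=\sum_{s<t}u_s$,
\[
\sum_{t=1}^Tc_t\bigl[\Phi(\lambda t)-\Phi(\lambda(t-\ell_t))\bigr]\ge W(\bm u):=\lambda\sum_{s=1}^Tu_{s-1}C_sq_s .
\]
\end{lemma}

\begin{IEEEproof}
The left-hand side is concave in $\bm u$ and $W$ is linear, so it suffices to treat $\bm u\in\{0,1\}^T$.
Then $X_t=t-\ell_t$ starts at zero and has increments in $\{0,1\}$.
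For $i=1,\ldots,T$, let $t_i\ge i$ be the first $t$ with $X_t=i$, and let $t_i=T+1$ if there is none.
Set $C_{T+1}=0$ and $q_{T+1}=1$.
The increment $\Phi(\lambda i)-\Phi(\lambda(i-1))$ occurs in the $t$th bracket exactly when $i\le t<t_i$.
Hence, the left-hand side is at least
\[
\lambda\sum_{i=1}^Tq_i(C_i-C_{t_i})\ge\lambda\sum_{i=1}^T(q_iC_i-q_{t_i}C_{t_i}).
\]
The times $t_i\le T$ list each $s$ with $u_{s-1}=0$ exactly once, so the last expression equals $W(\bm u)$.
\end{IEEEproof}

Let $\mu=1/(\Lambda+2)$ and $r=\sqrt\mu/8$.
The local objectives are
\begin{align*}
f_k&=U_k+\psi(y)&&(k=1,2),\\
f_k&=-\tfrac18(U_1+U_2)-\tfrac\mu8\bigl(\Phi(x_1)+\Phi(x_2)\bigr)+\psi(y-r)&&(k=3,\ldots,10).
\end{align*}
They are separable, their gradients are $1$-Lipschitz, and their ranges have length at most $137$.
Their mean is
\begin{equation}
f=-\tfrac\mu{10}\bigl(\Phi(x_1)+\Phi(x_2)\bigr)+\tfrac15\psi(y)+\tfrac45\psi(y-r).
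\label{eq:f1}
\end{equation}
Under $\Th^*$, the iterates are $\w^{(t)}=(\lambda t,\lambda t,0)$.

Consider any $\Th\in\cS^T$, and let $u_t=\sum_{k\ge3}\Theta_k^{(t)}$.
By \eqref{eq:speed}, $-\partial_{x_j}f_k\le1$ for $k\le2$ and $-\partial_{x_j}f_k\le7/8$ for $k\ge3$.
Thus, $x_j^{(t)}\le\lambda(t-\ell_t/8)$.
Monotonicity and convexity of $\Phi$ give
\begin{equation}
\Phi(\lambda t)-\Phi(x_j^{(t)})\ge\tfrac18\bigl[\Phi(\lambda t)-\Phi(\lambda(t-\ell_t))\bigr].
\label{eq:lag}
\end{equation}
By induction, $y^{(t)}\in[0,r]$ and $y^{(t+1)}=(1-\lambda)y^{(t)}+\lambda ru_t$.
Hence, $\sum_tc_ty^{(t)}=rW(\bm u)$.
On $[0,r]$, the part of \eqref{eq:f1} that depends on $y$ equals $\frac12y^2-\frac45ry+\frac25r^2$.
Combining these facts with \eqref{eq:lag} and Lemma~\ref{lem:delay}, we obtain
\[
J(\Th)-J(\Th^*)\ge\Bigl(\frac\mu{40}-\frac45r^2\Bigr)W(\bm u)=\frac\mu{80}W(\bm u).
\]
Therefore, $\Th^*$ is a minimizer, and every minimizer has $\bm u=\bm0$ and $y^{(t)}=0$.
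Since $x_j^{(t)}\le\lambda t$, $c_T>0$, and $\phi(\lambda T)=1$, every minimizer also has $x_1^{(T)}=x_2^{(T)}=\lambda T$.
Both coordinates must then increase by exactly $\lambda$ in each round, which forces $\Th=\Th^*$.

Along this trajectory, $|\partial_yf|^2=(4r/5)^2=\mu/100$.
At each iterate, there is also a $j$ with $\partial_{x_j}f_1=\partial_{x_j}f_2=-1$.
The mean weights are supported on clients $1$ and $2$, so $\|\nabla f_{\bar{\Th}}\|\ge1$.
Rescaling gives the two gradient bounds.
If $\lambda T\ge68$, then $T\ge4n$, and client $1$ is selected in a fraction $p\in[1/3,1/2]$ of the rounds.
Thus, $V=2p(1-p)\ge4/9$, which completes the proof.

For the comparison after the theorem, note that $\Th^*$ lowers \eqref{eq:f1} by at least $\mu\Lambda/5$.
The fixed weights $\bm\theta$ move each $x_j$ by at most $\lambda\mu/10$ per round, so they lower it by at most $\mu^2\lambda T/50+2r^2/5$.
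For $H\le1/\lambda$, we have $\Lambda\ge\lambda T/16$, and the latter amount is $\cO(1/(\lambda T))$.

\subsection*{E. Proof of Theorem~\ref{th:stat}(a)}
Fix all minibatches.
If the starting point of a round changes by $\bm\delta$, the largest change $D$ of a local point satisfies $D\le\|\bm\delta\|+\eta LB_1D$.
Hence, $D\le2\|\bm\delta\|$, and each $\bm d_k^{(t)}$ is a $2L$-Lipschitz function of $\w^{(t)}$.
By Assumption~\ref{as:G}, $\|\nabla f\|\le G$ and $\|\bm d_k^{(t)}\|_{\rm rms}\le G$.

Fix $t$, and let $\bm v=\sum_k(\Theta_k^{(t)}-\theta_k)\bm d_k^{(t)}$, so that $\|\bm v\|_{\rm rms}\le2G$.
Let $\bm\delta_i$ be the change of $\w^{(t+1+i)}$ when $\Th$ is replaced by $\Th_{t,u}$.
Then $\bm\delta_0=u\gamma\bm v$ and $\|\bm\delta_{i+1}-\bm\delta_i\|\le2\lambda\|\bm\delta_i\|$, which gives
\[
\|\bm\delta_i-\bm\delta_0\|\le\bigl((1+2\lambda)^i-1\bigr)\|\bm\delta_0\|.
\]
Also, $\|\nabla f(\w^{(t+1+i)})-\nabla f(\w^{(t)})\|_{\rm rms}\le(i+1)\lambda G$.
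By smoothness and the Cauchy--Schwarz inequality, the change of $\E f(\w^{(t+1+i)})$ is at most
\[
u\gamma\Bigl(\E\langle\nabla f(\w^{(t)}),\bm v\rangle+2G^2\bigl[(i+1)\lambda+(1+2\lambda)^i-1\bigr]\Bigr)+\cO(u^2).
\]
The term in square brackets increases with $i$.
Its average under the truncated geometric weights $c_{t+1+i}/C_{t+1}$ is therefore at most its average under $(1-\rho)\rho^i$, $i\ge0$, which is
\[
\lambda H+\frac1{1-2\lambda\rho H}-1\le5\lambda H .
\]
Thus, \eqref{eq:stat} implies $\E\langle\nabla f(\w^{(t)}),\bm v\rangle\ge-\varepsilon-10\lambda HG^2$.
Unbiasedness and $\|\w_{k,t}^j-\w^{(t)}\|_{\rm rms}\le\eta B_1G$ give
\[
\E\Bigl\langle\nabla f(\w^{(t)}),\sum_k\theta_k\bm d_k^{(t)}\Bigr\rangle\ge\cG_t-\eta LB_1G^2 .
\]
Adding these two inequalities and applying smoothness to \eqref{eq:update}, we obtain
\[
\E f(\w^{(t+1)})\le\E f(\w^{(t)})-\gamma\cG_t+\gamma\bigl[\varepsilon+(10\lambda H+\lambda/2+\eta LB_1)G^2\bigr].
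\]
Summing over $t$ and using $H>1$ proves the claim.

\subsection*{F. Proof of Theorem~\ref{th:stat}(b)}
We use the construction in Part C.
Now let $\phi$ equal $1$ on $[\lambda T-4,\lambda T]$, fall linearly to zero over the two adjacent unit intervals, and vanish elsewhere.
Let $\Phi(x)=\int_{-\infty}^x\phi\in[0,5]$, $r=1/100$, and
\[
\chi(x)=2\psi\bigl(\max\{0,x-\lambda T+4\}\bigr)-1\in[-1,1].
\]
Thus, $\chi=-1$ for $x\le\lambda T-4$ and $\chi=1$ for $x\ge\lambda T-2$.
Define
\begin{align*}
f_k&=U_k+\cos y&&(k=1,2),\\
f_k&=-\tfrac18(f_1+f_2)-\tfrac1{40}\bigl(\Phi(x_1)+\Phi(x_2)\bigr)+r\chi(x_1)\sin y&&(k=3,\ldots,10).
\end{align*}
The gradient of $\chi(x_1)\sin y$ is $4$-Lipschitz, so every $\nabla f_k$ is $1$-Lipschitz.
The ranges have length at most $138$, and
\[
f=-\tfrac1{50}\bigl(\Phi(x_1)+\Phi(x_2)\bigr)+\tfrac45r\chi(x_1)\sin y .
\]
Under $\Th^*$, we again have $\w^{(t)}=(\lambda t,\lambda t,0)$.
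There, $|\partial_yf|=1/125$ if $\lambda t\le\lambda T-4$, and $|\partial_{x_1}f|=1/50$ otherwise.
After rescaling, the squared gradient norm is at least $L\Delta/(140\cdot125^2)>10^{-7}L\Delta$.

It remains to show that $\Th^*$ is a strict local minimizer.
Near $\w^{(t)}$, the step of the selected client is $(x_1,x_2,y)\mapsto(x_1+\lambda,x_2+\lambda,y+\lambda\sin y)$.
The other clients enter through Lipschitz gradients multiplied by weights that vanish at $\Th^*$.
Hence, $J$ is differentiable at the vertex $\Th^*$ of $\cS^T$.
It suffices to show that its derivative is positive along each edge, that is, when weight is moved to another client in a single round $t$.

Moving weight to the other client in $\{1,2\}$ has the following first-order effect.
It decreases one $x_j$ by the same positive amount in all later iterates and leaves the other coordinates unchanged.
The derivative is positive because $\phi\ge0$ and $c_T\phi(\lambda T)>0$.

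Now move weight to a client $k\ge3$, and write $\chi_s=\chi(\lambda s)$.
For $s>t$, the derivative of each $x_j^{(s)}$ is at most $-\lambda/8$ by \eqref{eq:speed}, and that of $y^{(s)}$ is $-\lambda r\chi_t(1+\lambda)^{s-t-1}$.
The derivative of $J$ is therefore at least
\begin{equation}
\lambda\sum_{s=t+1}^T\rho^s\Bigl[\frac{\phi(\lambda s)}{200}-\frac45r^2\chi_t\chi_s(1+\lambda)^{s-t-1}\Bigr].
\label{eq:edge}
\end{equation}
If $\lambda t>\lambda T-4$, each bracket is at least $1/200-\frac45r^2e^4>0$.
Otherwise, $\chi_t=-1$.
Put $Q=\rho(1+\lambda)$ and $m=\lceil2/\lambda\rceil\le T-t$.
Since $H\ge4/\lambda$, we have $Q\ge1+\lambda/2$ and $Q^m\ge2$.
As $\chi_s=1$ for $s>T-m$ and $\chi_s\ge-1$ for all $s$,
\[
\sum_{s=t+1}^TQ^s\chi_s\ge\frac{Q^{T-m+1}(Q^m-2)}{Q-1}\ge0 .
\]
Thus, the second terms in \eqref{eq:edge} make a nonnegative total contribution, and the first terms make a positive one.
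This completes the proof.

\end{document}
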